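# A Dichotomy for F-Measure-Optimal Answers to Unions of Conjunctive Queries on Tuple-Independent Databases

Claude

*Autonomous unpublished manuscript*

A user of a probabilistic database often needs one ordinary answer set, and a natural choice is the set with the highest expected F-measure. It can be found efficiently when the candidate tuples are independent, but joins and projections make them dependent. In this paper we determine the data complexity of finding an exactly optimal set for every union of conjunctive queries on tuple-independent databases. Self-joins and constants in query bodies are allowed, and a correct empty answer has quality 1. For each query, the problem is either solvable in polynomial time for all positive rational values of the parameter $\alpha$ of $F_\alpha$, or #P-hard for each such value. Which case holds is decidable. The proof also gives a decidable dichotomy for the distribution of the number of answers of any such query, which contains the Dalvi–Suciu dichotomy as its Boolean case.

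Categories and Subject Descriptors: H.2.4 [Database Management]: Systems—*Query processing*; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Object Selection Query, Result Quality, F-measure, Probabilistic Data, Dichotomy

## 1. INTRODUCTION

Entity resolution, information extraction, and automated tagging produce uncertain data, while the people and programs that use this data expect ordinary query results. Nuray-Turan et al. [2012] proposed returning the answer with the highest expected $F_\alpha$-measure. They gave exact and fast approximate algorithms for selection queries on independent objects. They left other queries on generic probabilistic databases as future work. Li and Deshpande [2009] had identified the obstacle: even when the probability of each result tuple is easy to compute, the tuples can be correlated in arbitrary ways.

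For the probabilities of individual tuples the situation is well understood. On tuple-independent databases, every union of conjunctive queries (UCQ) is either solvable in polynomial time or #P-hard [Dalvi and Suciu 2012]. Our goal is to settle, in the same setting, the corresponding question about the final result: *for which queries can the best answer be computed?*

There are two difficulties. First, an algorithm that finds the best answer outputs a set and no numbers, so the hardness of computing probabilities does not directly apply to it. Second, $F_\alpha$ depends on the size of the true answer, which can grow with the database and is not described by any fixed Boolean UCQ.

The **main contributions** are listed below. All of them concern exact computation on tuple-independent databases, with the query fixed.

- For every UCQ and every rational $\alpha>0$, finding an optimal answer is equivalent to computing the probability that a given tuple is in the result and the result has a given size (Section 3).
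- For every UCQ, these probabilities are either computable in polynomial time or #P-hard, and we can decide which. A dichotomy of the same kind holds for the distribution of the result size (Section 4).
- Optimal answers therefore obey a decidable dichotomy. For conjunctive queries without self-joins, the polynomial case consists of the q-hierarchical queries (Sections 5.1 and 5.2).
- For object selection queries that are connected and have no constants, *any* dependence between objects makes the problem #P-hard (Section 5.3). For these queries, the independence assumed in earlier algorithms is necessary.

Section 2 defines the problem and states the main theorem, and Sections 3–5 prove it. We discuss related work in Section 6 and conclude in Section 7.

## 2. PRELIMINARIES

We introduce a running example in Section 2.1 and define the problem in Section 2.2. Section 2.3 recalls a known solution that uses joint probabilities, and Section 2.4 outlines our approach.

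### 2.1 Running Example

Consider an image collection with three uncertain relations. $\mathrm{Tag}(o,t)$ says that image $o$ has tag $t$. $\mathrm{Topic}(t)$ says that $t$ is relevant to the user. $\mathrm{Sim}(o,o')$ says that $o'$ was retrieved as a near duplicate of $o$. We will use five queries:

$$
\begin{aligned}
Q_1(o)&\leftarrow \mathrm{Tag}(o,t)\\
Q_2(o)&\leftarrow \mathrm{Tag}(o,t),\ \mathrm{Topic}(t)\\
Q_3(o,t)&\leftarrow \mathrm{Tag}(o,t),\ \mathrm{Topic}(t)\\
Q_4(o)&\leftarrow \mathrm{Sim}(o,o'),\ \mathrm{Sim}(o',o)\\
Q_5(o,o',t)&\leftarrow \mathrm{Tag}(o,t),\ \mathrm{Tag}(o',t).
\end{aligned}
$$

For all five, the probability of each result tuple is easy to compute. We will see that the best answer is easy to find for $Q_1$, $Q_3$, and $Q_5$, and #P-hard to find for $Q_2$ and $Q_4$.

### 2.2 Notation and Problem Definition

We fix a finite schema and a countably infinite domain of elements. A *world* $w$ is a finite set of facts, and $w+e$ stands for $w\cup\{e\}$. A *database* $p$ assigns a rational probability $p_e$ to each fact $e$ of a finite set $X$. Its random world contains each fact independently with that probability. Other facts have probability 0, so $X$ can be enlarged when convenient. We write $\mathbf 1_w$ for the database whose world is certainly $w$.

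A *conjunctive query* has a nonempty body of relational atoms over variables and constants. Its head is a tuple of variables from the body. A *UCQ* $Q$ is a finite union of conjunctive queries of the same arity $r\ge0$, and $K_Q$ is its set of constants. UCQs are monotone, and their answers are preserved by homomorphisms that fix $K_Q$.

The *ground truth* is the random set $G=Q(w)$. It is a subset of the candidate set $Q(X)$, whose size $N$ is polynomial. For rational $\alpha>0$, the quality of an answer $A$ is

$$F_\alpha(A,G)=\frac{(1+\alpha)\,|A\cap G|}{\alpha|G|+|A|},\qquad F_\alpha(\emptyset,\emptyset)=1,$$

as in [Nuray-Turan et al. 2012]. We study two problems, each with input $p$:

- $\mathrm{Opt}(Q,\alpha)$: output any set $A$ that maximizes $\mathbb E(F_\alpha(A,G))$.
- $\mathrm{Joint}(Q)$: output $J(a,s)=\mathbb P(a\in G,\ |G|=s)$ for all $a\in Q(X)$ and $1\le s\le N$.

All reductions are deterministic polynomial-time Turing reductions. They work however the oracle breaks ties.

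### 2.3 Basic Solution

The optimal expected quality is positive, so deleting a non-candidate from an optimal answer would improve it. Hence optimal answers are subsets of $Q(X)$. For $|A|=k\ge1$ we have

$$\mathbb E(F_\alpha(A,G))=(1+\alpha)\sum_{a\in A}\sum_{s}\frac{J(a,s)}{\alpha s+k}.\tag{1}$$

The best answer of size $k$ thus consists of the $k$ tuples with the largest inner sums. Also, $\mathbb P(|G|=s)=\sum_aJ(a,s)/s$ for $s\ge1$. This gives $\mathbb P(G=\emptyset)$, the expected quality of the empty answer. Therefore $\mathrm{Opt}(Q,\alpha)$ reduces to $\mathrm{Joint}(Q)$, even when $\alpha$ is part of the input. This is the algorithm of Dembczyński et al. [2011].

### 2.4 Overview of our Approach

Our main result is the following.

**Theorem 1.** For every UCQ $Q$, one of the following holds on tuple-independent databases, and an algorithm given $Q$ decides which.

1. An answer with maximum expected $F_\alpha$ can be computed in polynomial time, even when $\alpha$ is part of the input.
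2. $\mathrm{Opt}(Q,\alpha)$ is #P-hard for every fixed rational $\alpha>0$.

We first reverse the reduction of Section 2.3, and then classify $\mathrm{Joint}(Q)$. Two kinds of interpolation will be used.

*Polynomial interpolation.* The expectation of any function of the world is multilinear in $p$. Along a line it is a polynomial of degree at most $|X|$, so $|X|+1$ values determine it.

*Ratio interpolation.* Let $a(t)$ and $b(t)$ be polynomials of degree at most $d$. Suppose we know the ratio $(a(t):b(t))$ at $2d+1$ points where they do not both vanish. Then we can compute $(a(1):b(1))$, unless both values are zero. To do so, find a nonzero pair $(a^*,b^*)$ of degree at most $d$ with $a^*b=b^*a$ at those points. This equality then holds identically, and it remains to cancel the greatest common divisor of $a^*$ and $b^*$.

## 3. FROM OPTIMAL ANSWERS TO PROBABILITIES

In this section $Q$ and $\alpha$ are fixed, and we have an oracle for $\mathrm{Opt}(Q,\alpha)$. Section 3.1 obtains a ratio of two expectations from the point where the oracle changes its answer. Sections 3.2 and 3.3 recover the factor that cancels in this ratio. Section 3.4 derives the probabilities $J(a,s)$.

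### 3.1 Locating a Tie

We begin with an auxiliary lemma about a ground truth that has only two possible values.

**Lemma 1.** Let $A\subsetneq A'$. Suppose that $G=A'$ with probability $x$, and $G=A$ otherwise. Then every optimal answer is $A$ or $A'$.

**Proof.** This is immediate if $x\in\{0,1\}$ or $A=\emptyset$. Otherwise let $B\subseteq A'$ be optimal. Exchanging a tuple of $A'\setminus A$ for a missing tuple of $A$ improves an answer. So does enlarging a proper subset of $A$ within $A$. Thus $A\subseteq B\subseteq A'$.

Let $a=|A|$, $a'=|A'|$, and $k=|B|$. The expected quality is proportional to $\frac{(1-x)a}{\alpha a+k}+\frac{xk}{\alpha a'+k}$. Its derivative in $k$ has the sign of

$$x\alpha a'\Big(\frac{\alpha a+k}{\alpha a'+k}\Big)^2-(1-x)a,$$

which is strictly increasing. Hence the maximum is attained only at the endpoints. □

A *pivot* is a pair $(w,e)$ such that $A=Q(w)$ is a proper subset of $A'=Q(w+e)$. We write $p[e\leftarrow x]$ for $p$ with the probability of $e$ changed to $x$.

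**Lemma 2.** Given a pivot $(w,e)$ and a database $p$, let $\Phi(p)=\mathbb E(F_\alpha(A',G)-F_\alpha(A,G))$. Using the oracle, we can compute the ratio $(\Phi(p[e\leftarrow0]):\Phi(p[e\leftarrow1]))$ in polynomial time, unless both values are zero.

**Proof.** Let $p_t=(1-t)\mathbf 1_w+tp$, and consider the databases $p_t[e\leftarrow x]$. At $t=0$, Lemma 1 applies. The margin by which the better of $A$ and $A'$ beats any other $B\subseteq Q(X)$ is positive and piecewise linear in $x$. Its minimum is at $0$, at $1$, or at the point where $A$ and $A'$ tie. It is thus a positive rational of polynomial bit length. We can therefore compute a common lower bound $\eta>0$ on these margins and on the two values $|\Phi(\mathbf 1_w)|$ and $|\Phi(\mathbf 1_{w+e})|$.

Passing from $0$ to $t$ changes each expected quality by at most $|X|t$. Let $t<\eta/(2|X|)$ and $\Phi_b(t)=\Phi(p_t[e\leftarrow b])$. Then $\Phi_0(t)<0<\Phi_1(t)$, and the oracle returns $A$ or $A'$ according to the sign of $(1-x)\Phi_0(t)+x\Phi_1(t)$.

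The root $x$ of this expression is a rational of polynomial bit length. Binary search followed by continued fractions finds it exactly, which gives $(\Phi_0(t):\Phi_1(t))$. Ratio interpolation extends this to $t=1$. □

### 3.2 Padding

Fix a pivot $(w,e)$. We embed it in a family of pivots with growing answers.

If $A\ne\emptyset$, then $r\ge1$ and some disjunct of $Q$ maps into $w$. For each nonzero integer $i$, let $P_i$ be a copy of its body with the variables replaced by distinct fresh *padding elements* of index $i$. We leave infinitely many elements unused. If $A=\emptyset$, let all $P_i$ be empty. Write $P_I=\bigcup_{i\in I}P_i$.

Each $P_i$ can be folded into $w$ by a homomorphism that fixes all other elements. Let $z\supseteq w$ have no padding elements, and let $I(a)$ be the set of padding indices in a tuple $a$. Folding gives

$$a\in Q(z\cup P_I)\iff I(a)\subseteq I\ \text{ and }\ a\in Q(z\cup P_{I(a)}).\tag{2}$$

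By symmetry, $|Q(z\cup P_I)|$ has the form $\sum_{t\le r}c_t\binom{|I|}{t}$, so it is a polynomial in $|I|$. The same is true of $|Q(z\cup P_I)\cap Q(z'\cup P_I)|$ for two such worlds $z$ and $z'$.

With $[m]=\{1,\dots,m\}$, define

$$A_m=Q(w\cup P_{[m]}),\quad A'_m=Q((w+e)\cup P_{[m]}),\quad u(m)=|A_m|,\quad v(m)=|A'_m|.$$

By (2), $(w\cup P_{[m]},e)$ is a pivot. If $A\neq\emptyset$, then $u(m)\to\infty$. Let

$$\varphi_m(z)=F_\alpha(A'_m,Q(z))-F_\alpha(A_m,Q(z)),$$

and let $\Phi_m(p)$ be its expectation. For a fixed world $z$, the value $\varphi_m(z)$ is a rational function of $m$ once $m$ is at least every padding index in $z$.

Consider a fact $e'\ne e$ without padding elements. We call it *coupled* if, for some world $z$ containing neither $e$ nor $e'$, the rational function

$$\varphi_m(z)\,\varphi_m(z+e+e')-\varphi_m(z+e)\,\varphi_m(z+e')\tag{3}$$

is not identically zero. Otherwise it is *uncoupled*. The ratios of Lemma 2 reveal the effect of a coupled fact. The next lemma limits the effect of the others.

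**Lemma 3.** If $Y$ is a finite set of uncoupled facts, then $Q(w\cup Y)=A$.

**Proof.** We may assume that $Y\cap w=\emptyset$. For $0\le j\le n$, let $I$ consist of $[j]$ and $n-j$ negative indices, and let $z_Y=w\cup Y\cup P_I$.

Since $Q(z_Y+e)\supseteq A'_j$, we have $\varphi_j(z_Y+e)>0$. Thus $\varphi_m(z_Y+e)$ is a nonzero rational function of $m$, and the same holds for every subset of $Y$. Adding the facts of $Y$ one at a time and using the vanishing of (3), we get

$$\frac{\varphi_m(z_Y)}{\varphi_m(z_Y+e)}=\frac{\varphi_m(z_\emptyset)}{\varphi_m(z_\emptyset+e)}.\tag{4}$$

If $A=\emptyset$, the right side is $-1$. Then $\varphi_m(z_Y)<0$, which forces $Q(z_Y)=\emptyset$.

Now let $A\neq\emptyset$. Put $s(n)=|Q(z_Y)|$ and $s'(n)=|Q(z_Y+e)|$. For $m\ge j$, put $i(j)=|Q(z_Y)\cap A'_m|$. By (2) these are polynomials in the indicated variables, and $i(j)\ge u(j)$. We have

$$\frac{\varphi_m(z_Y)}{1+\alpha}=\frac{i(j)}{\alpha s(n)+v(m)}-\frac{u(j)}{\alpha s(n)+u(m)},$$

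$$\frac{\varphi_m(z_Y+e)}{1+\alpha}=\frac{v(j)}{\alpha s'(n)+v(m)}-\frac{u(j)}{\alpha s'(n)+u(m)}.$$

After clearing denominators, (4) is a polynomial equation that holds for all integers $0\le j\le\min(m,n)$. It therefore holds identically, and we may substitute $j=m$ and $n=0$.

Write $y=\alpha s(0)$ and $y'=\alpha s'(0)$, and omit the argument $m$. The left side of (4), divided by $-u$, becomes

$$\frac{(v-i)-(i-u)y/u}{(v-u)\,y'}\cdot\frac{(y'+u)(y'+v)}{(y+u)(y+v)}.$$

The first factor is at most $1/y'$, and the second tends to 1 as $m\to\infty$. For $Y=\emptyset$ we have $i=u$, and the first factor equals $1/(\alpha|A'|)$. Hence $y'\le\alpha|A'|$, and so $Q((w\cup Y)+e)=A'$.

Thus $B=Q(w\cup Y)$ lies between $A$ and $A'$. Eq. (4) at $j=m=n=0$ now gives $\varphi_0(w\cup Y)=\varphi_0(w)$. If $B\ne A$, then $F_\alpha(A',B)>F_\alpha(A',A)$ and $F_\alpha(A,B)<1$, which contradicts this equality. □

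### 3.3 From Ratios to Values

Call a database *$A$-bounded* if $G\subseteq A$ with probability 1.

**Lemma 4.** For a fixed pivot there is a constant $m_0$ with the following property. Given $m\ge m_0$ in unary and a database $p$ without padding elements, we can compute $\Phi_m(p)$ in polynomial time from the oracle and from values of $\Phi_m$ on $A$-bounded databases.

**Proof.** We have $\varphi_m(w)<0$, because $A\subseteq A_m\subsetneq A'_m$. By polynomial interpolation along the line from $\mathbf 1_w$ to $p$, we may assume that every coordinate of $p$ is within $|\varphi_m(w)|/(3|X|)$ of $\mathbf 1_w$. Then $\Phi_m$ is negative at $p$, and it stays negative when coordinates are reset to their values in $\mathbf 1_w$.

We reset $e$, and then each coupled fact in turn. By Lemma 3 and monotonicity, the final database is $A$-bounded. It remains to compute the factor by which each step changes $\Phi_m$. For $e$, Lemma 2 gives this factor.

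Consider a coupled fact $e'$. The functions $\varphi_m$ are invariant under renamings that fix $K_Q$, the elements of $w+e$, and the padding elements. Up to such renamings there are finitely many facts $e'$. Hence a witness $z$ for (3) can be taken from a fixed finite list, and (3) is nonzero for all $m$ beyond a common bound $m_0$.

Let $q$ be the current database and $q_t=(1-t)\mathbf 1_z+tq$. Define the $2\times2$ matrix

$$M_{bc}(t)=\Phi_m(q_t[e\leftarrow b][e'\leftarrow c]),\qquad b,c\in\{0,1\}.$$

The matrix $M(0)$ is known and nonsingular, and each entry moves by at most $2|X|t$. So $M(t)$ is nonsingular for all $t$ below a computable bound.

For such $t$, apply Lemma 2 with the probability of $e'$ set to $0$, $1$, and $\frac12$. This gives the two columns of $M(t)$ and their sum, each up to a scalar. Since the columns are independent, it determines $M(t)$ up to one scalar. Ratio interpolation gives $(M_{00}(1):M_{01}(1))$. This pair is nonzero, because $\Phi_m(q)=(1-q_{e'})M_{00}(1)+q_{e'}M_{01}(1)$ is negative. The required factor follows. □

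### 3.4 Equivalence of the Two Problems

**Theorem 2.** For every UCQ $Q$ and every rational $\alpha>0$, the problems $\mathrm{Opt}(Q,\alpha)$ and $\mathrm{Joint}(Q)$ reduce to each other.

**Proof.** One direction is in Section 2.3. For the other, call a set *possible* if it equals $Q(w)$ for some world $w$, and let $J(A,s)=\sum_{a\in A}J(a,s)$. We show by induction on $|A|$ that, for each fixed possible $A$, the oracle lets us compute all $J(A,s)$. The case $A=\emptyset$ is trivial. We will twice use the fact that a vector in the span of given real vectors is determined by its inner products with them.

*Bounded databases.* We first compute the distribution of $|G|$ on an $A$-bounded database. For $0<s<|A|$, the vector $J(\cdot,s)$ is a combination of the indicator vectors of the possible sets $B\subsetneq A$. Its inner products with them are the values $J(B,s)$, which are known by induction. This gives $\mathbb P(|G|=s)$.

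If some possible $B\subsetneq A$ is nonempty, then $\mathbb P(G=A)=J(B,|A|)/|B|$. Otherwise $G\in\{\emptyset,A\}$. Deleting one fact from a minimal world with answer $A$ then gives a pivot from $\emptyset$ to $A$. For that pivot, $\Phi_m=-1$ on $\emptyset$-bounded databases. Hence Lemma 4 computes $\Phi_m(p)=2\,\mathbb P(G=A)-1$.

*Arbitrary databases.* If $r=0$, every database is $A$-bounded and we are done. Otherwise take a world with answer $A$, and add to it, one fact at a time, a fresh copy of a disjunct that maps into it. The first increase of the answer gives a pivot $(w,e)$ with $Q(w)=A$. By folding, every tuple of $A'\setminus A$ contains a fresh element.

Rename the input, fixing $K_Q$ and the elements of $A$, so that it avoids the fresh elements and the padding elements. Then $G\cap A'_m=G\cap A_m=G\cap A$, and

$$\Phi_m(p)=(1+\alpha)\big(g(v(m))-g(u(m))\big),\qquad g(x)=\sum_{s=1}^N\frac{J(A,s)}{\alpha s+x}.\tag{5}$$

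On $A$-bounded databases the same formula holds with $J(A,s)=s\,\mathbb P(|G|=s)$, which we can compute. So Lemma 4 gives $\Phi_m(p)$ for $2rN+1$ consecutive values of $m$.

These linear equations determine the $J(A,s)$. To see this, take a solution of the homogeneous system. Since $u$ and $v$ have degree at most $r$, its function $g$ satisfies $g(v(m))=g(u(m))$ for all $m$. As $u(m)<v(m)$ and $u(m)\to\infty$, Rolle's theorem gives infinitely many zeros of $g'$. So $g$ is constant, and all its coefficients vanish. This completes the induction.

*Single tuples.* Up to renamings that fix $K_Q$, there are finitely many tuples $a$. Fix one, and let $E$ consist of $K_Q$ and the elements of $a$. For each of the finitely many sets $R$ of the form $Q(w)\cap E^r$, choose a possible set $A_R$ with $A_R\cap E^r=R$. Rename the input, fixing $E$, so that it avoids the other elements of the sets $A_R$. Then $J(R,s)=J(A_R,s)$ is computable.

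The vector $(J(b,s))_{b\in E^r}$ is a combination of the indicator vectors of the sets $R$, and we know its inner products with them. This determines $J(a,s)$. □

## 4. DISTRIBUTIONS OF ANSWER COUNTS

We now classify a family of problems that includes $\mathrm{Joint}(Q)$. The family is defined in Section 4.1. Sections 4.2 and 4.3 give two simplification steps, both of which preserve complexity. Section 4.4 proves hardness when the second step does not apply. Section 4.5 combines these results.

### 4.1 Statistics

Let $K$ be a finite set of elements. The *rank* of a fact is the number of its distinct elements outside $K$. A fact of rank 0 is *ground*.

A *$K$-query* is a conjunctive query with constants from $K$, which may also occur in its head. It has a restricted semantics: a *match* must send variables to elements outside $K$, and distinct variables of the same atom to distinct elements.

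A *pattern* is a $K$-query whose head lists distinct variables and whose body is either one ground atom or connected through shared variables. It is a *test* if its head is empty, and a *counter* otherwise.

Fix finitely many tests and counters. The *type* $\tau(w)$ is the set of tests that match in $w$. The vector $n(w)$ lists the numbers of answers of the counters. Two worlds are *apart* if they share no element outside $K$. In that case

$$\tau(w\cup w')=\tau(w)\cup\tau(w'),\qquad n(w\cup w')=n(w)+n(w').\tag{6}$$

A *$K$-statistic* is a function $f(w)=f_{\tau(w)}(n(w))$. Here each $f_\tau$ is either the constant $\bot$ or an integer polynomial map with values in $\mathbb Z^d$. The problem $\mathrm{Dist}(f)$ asks for the distribution of $f$ on a given database. This distribution has polynomially many values.

A world is *allowed* if $f(w)\ne\bot$. The *rank* of $f$ is the largest rank of a fact in an allowed world, or 0 if there is no such fact.

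**Lemma 5.** Let $K\supseteq K_Q$, and let $a$ be a tuple over $K$. Then $|Q(w)|$ is a $K$-statistic. So is the function $f_a$ that equals $|Q(w)|$ if $a\in Q(w)$, and $\bot$ otherwise. Every $K$-statistic is also a $K'$-statistic for each finite $K'\supseteq K$. These representations are computable.

**Proof.** Identify the variables of each disjunct with one another and with elements of $K$ in all possible ways. This expresses $Q$ as a union of $K$-queries. By unifying heads, an intersection of $K$-queries is either empty or a $K$-query. The number of answers of a $K$-query is the product of those of its connected components, which are patterns. Inclusion–exclusion now gives the claim for $|Q(w)|$. The condition $a\in Q(w)$ is a Boolean combination of tests.

For the last claim, write each pattern as a union of $K'$-queries by substituting elements of $K'\setminus K$ for variables in all permitted ways. Then repeat the argument. □

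### 4.2 Expansion Step

Call a statistic *additive* if, for some set of tests $\sigma$ and some integer matrix $L$, it equals $L\,n(w)$ when $\tau(w)\subseteq\sigma$, and $\bot$ otherwise. We reduce an arbitrary statistic $f$ to additive ones.

Let $\mathcal T$ be the set of types of worlds, ordered by inclusion, and let $\mu$ be its Möbius function. For $\sigma\in\mathcal T$, let $V_\sigma$ be the rational span of $\{n(w):\tau(w)\subseteq\sigma\}$. For a polynomial map $g$ on $V_\sigma$, let $c(\sigma,g)$ be the sum of $\mu(\sigma,\tau)$ over all types $\tau\supseteq\sigma$ such that $f_\tau\neq\bot$ and $f_\tau$ restricts to $g$. Möbius inversion gives, for $y\in\mathbb Z^d$,

$$\mathbb P(f(w)=y)=\sum_{\sigma,g}c(\sigma,g)\;\mathbb P\big(\tau(w)\subseteq\sigma,\ g(n(w))=y\big).\tag{7}$$

For each pair with $c(\sigma,g)\neq0$, let $T_g=\{\delta\in V_\sigma: g(\delta+\cdot)=g\}$. This is a subspace, because $g$ is a polynomial. Choose an integer matrix $L$ with $\ker L\cap V_\sigma=T_g$. The additive statistic given by $\sigma$ and $L$ is an *expansion child* of $f$.

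**Lemma 6.** $\mathrm{Dist}(f)$ reduces to the problems of its expansion children taken together, and each of those problems reduces to $\mathrm{Dist}(f)$. No child has larger rank than $f$.

**Proof.** On $V_\sigma$, the vector $Ln$ determines $g(n)$. So (7) gives the first claim.

If $c(\sigma,g)\ne0$, then some type $\tau\supseteq\sigma$ has $f_\tau\ne\bot$. By (6), every world whose type is contained in $\sigma$ extends to a world of type $\tau$. This gives the claim about rank.

We reduce the children to $\mathrm{Dist}(f)$ by downward induction on $\sigma$. Let $\pi(n)=\mathbb P(\tau(w)\subseteq\sigma,\ n(w)=n)$. It is supported on a known subset of $V_\sigma$ of polynomial size.

Add to the database, with certainty, a world $H$ of type $\sigma$ that is apart from $X$. Let $h=n(H)$, and apply (7) to the new database. The terms for types that do not contain $\sigma$ vanish. The terms for types that properly contain $\sigma$ are computable by induction. Thus we obtain, for every $y$,

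$$\sum_{(g,n)\,:\ g(n+h)=y}c(\sigma,g)\,\pi(n).\tag{8}$$

Fix worlds with types contained in $\sigma$ whose count vectors $h_1,\dots,h_k$ form a basis of $V_\sigma$. Fix also a world of type $\sigma$, with count vector $h_0$. By (6), we can realize $h=h_0+\sum_im_ih_i$ for any nonnegative integers $m_i$.

Only polynomially many maps $g(n+\cdot)$ occur in (8). For each two distinct ones, take a nonzero coordinate of their difference. The product of these is a nonzero polynomial in $m_1,\dots,m_k$ of polynomial degree. Searching a grid of polynomial size therefore finds an $h$ at which all the distinct maps take distinct values. With this $h$, (8) gives, for every polynomial map $\gamma$,

$$M(\gamma)=\sum_{(g,n)\,:\ g(n+\cdot)=\gamma}c(\sigma,g)\,\pi(n).$$

Fix $g$ with $c(\sigma,g)\neq0$. The distribution of its child is the image $\bar\pi$ of $\pi$ in $V_\sigma/T_g$. Let $g(\delta_1+\cdot),\dots,g(\delta_l+\cdot)$ be the distinct translates of $g$ with nonzero coefficients, and let $c_1,\dots,c_l$ be those coefficients. Order $V_\sigma/T_g$ lexicographically, and let $\delta_1$ be the largest of the $\delta_i$. Then

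$$M(g(x+\delta_1+\cdot))=c_1\bar\pi(x)+\sum_{i>1}c_i\,\bar\pi(x+\delta_1-\delta_i).$$

Every argument in the last sum is larger than $x$. So we can recover $\bar\pi$ in decreasing order of $x$. □

### 4.3 Splitting Step

Now let $f$ be additive, and write $\ell(w)=L\,n(w)$. Subsets of allowed worlds are allowed, and $f(\emptyset)=0$. Define

$$\hat\ell(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\ell(T),\qquad\text{so that}\qquad \ell(w)=\sum_{S\subseteq w}\hat\ell(S).$$

A *link* is either a minimal world that is not allowed, or an allowed world $S$ with $\hat\ell(S)\ne0$. Let any sum involving $\bot$ be $\bot$. The two formulas above give the following property for disjoint worlds $Y$ and $Y'$.

> **(P)** We have $f(a\cup b)=f(a)+f(b)$ for all $a\subseteq Y$ and $b\subseteq Y'$ if and only if no link contained in $Y\cup Y'$ meets both $Y$ and $Y'$.

Two facts are *connected in* a set if they are joined by a chain of overlapping links contained in that set. A *class* is a connected component of the infinite set of non-ground facts $e$ for which $\{e\}$ is allowed. The *anchor* of a class is the set of elements outside $K$ that occur in all its facts.

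**Lemma 7.** Let $D$ be twice the largest number of atoms in a pattern.

1. Any two distinct facts of a link are joined by a sequence of at most $D$ facts of that link, in which consecutive facts share an element outside $K$.
2. A class $C$ with anchor $Z$ is preserved by every permutation of the domain that fixes $K\cup Z$ pointwise.

**Proof.** (1) A minimal world that is not allowed is the image of a match of a test, and the claim follows. If $\hat\ell(S)\neq0$, then for some counter $P$ and some tuple $b$, the indicator of $b\in P(T)$ has a nonzero alternating sum over $T\subseteq S$. This indicator must depend on every fact of $S$. So every fact of $S$ lies in a match within $S$ that produces $b$. All these matches contain the first element of $b$.

(2) Permutations that fix $K$ permute the classes. Such a permutation preserves $C$ if it fixes one fact of $C$. Let $b\notin K\cup Z$. Some fact of $C$ avoids $b$, so exchanging $b$ with a fresh element preserves $C$.

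By repeating such exchanges, we find facts of $C$ that avoid any given finite set disjoint from $K\cup Z$. Hence every transposition outside $K\cup Z$ preserves $C$. On any one fact, a permutation that fixes $K\cup Z$ agrees with a product of such transpositions. □

Suppose that every anchor is nonempty. For a class $C$ with anchor $Z$, let $f_C(w)$ be $f(w)$ if $w\subseteq C$, and $\bot$ otherwise. Up to renamings that fix $K$, there are finitely many classes. We take one $f_C$ for each, and call these the *splitting children* of $f$.

**Lemma 8.** Suppose that every anchor is nonempty. Then each $f_C$ is a $(K\cup Z)$-statistic of smaller rank than $f$. Moreover, $\mathrm{Dist}(f)$ reduces to the problems $\mathrm{Dist}(f_C)$ taken together, and each of them reduces to $\mathrm{Dist}(f)$.

**Proof.** By Lemma 7(2), $C$ is a union of orbits of facts under the permutations that fix $K\cup Z$. Each orbit is described by a test with one atom. With Lemma 5, this shows that $f_C$ is a $(K\cup Z)$-statistic. Its rank is smaller because every fact of $C$ contains $Z$.

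A fact outside all classes is ground or not allowed. It lies in no link with another fact, and on its own it contributes $0$ or $\bot$. By (P), $f(w)$ is the sum of these contributions and the values $f(w\cap C)$. The summands are independent, so we obtain the distribution of $f$ by convolution. All partial sums other than $\bot$ lie in a box of polynomial size. Whether two facts lie in the same class depends only on the orbit of the pair, so a fixed finite table suffices to partition the input.

Conversely, to compute $\mathbb P(f_C(w)=y)$, solve $\mathrm{Dist}(f)$ on the part of the database in $C$ and multiply by $\prod_{e\notin C}(1-p_e)$. □

**Example 4.3.1.** For $Q_5$, let $d_t$ be the number of images with tag $t$. The statistic $|Q_5(w)|=\sum_td_t^2$ is additive. Its links are single Tag facts and pairs of Tag facts with the same tag. The Tag facts with tag $t$ thus form a class with anchor $\{t\}$, and the splitting step convolves the distributions of the $d_t^2$.

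For $Q_2$, and distinct elements $o,t,t'$, the set $\{\mathrm{Tag}(o,t),\mathrm{Topic}(t),\mathrm{Tag}(o,t'),\mathrm{Topic}(t')\}$ is a link with $\hat\ell=-1$. So all Topic facts lie in one class, and its anchor is empty. □

### 4.4 Hardness for an Empty Anchor

**Lemma 9.** If an additive statistic $f$ has a class with an empty anchor, then $\mathrm{Dist}(f)$ is #P-hard.

**Proof.** We reduce from counting perfect matchings in 3-regular bipartite graphs, which is #P-hard [Dagum and Luby 1992]. Each vertex will get a gadget of total weight zero, so a term can contribute only if every vertex has an active edge. The terms with the fewest active edges will be the perfect matchings.

*Step 1: Weights.* By Lemma 7(2), the class contains a fact $e$ and a renamed copy $e'$ that is apart from it. Let $S$ be the union of a finite chain of links that joins them. Replace $\ell$ by an integer combination of its coordinates, chosen so that these finitely many links remain links. The new problem reduces to the old one, so we may assume that $d=1$.

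Let $\chi(w)=3^{\ell(w)}$ if $w$ is allowed, and $\chi(w)=0$ otherwise. For a finite set $Y$ of facts, put

$$\mathcal Z_Y(x)=\sum_{w\subseteq Y}\chi(w)\,x^w,\qquad x^w=\prod_{c\in w}x_c.$$

For positive rational $x$, this is obtained from $\mathrm{Dist}(f)$ with probabilities $x_c/(1+x_c)$. By interpolation along the line $x+t(1,\dots,1)$, we can evaluate it at every rational $x$, including points with negative coordinates.

*Step 2: Gadgets.* Replace each edge of the given graph by a path of $3D$ *segments*. Put a copy of $e$ on each node of the new graph, with all these copies pairwise apart. On each segment put a copy of $S$ in which $e$ and $e'$ are the facts at its two ends, and all other elements outside $K$ are fresh.

For an original vertex $v$, let $B_v$ contain the facts on the first $D$ segments of each of its three paths. This set is connected. For an original edge $uv$, let $M_{uv}$ contain the remaining facts on its path. Facts that share an element outside $K$ lie on equal or adjacent segments. By Lemma 7(1), a link among all these facts meets at most one set $B_v$. If it meets $M_{uv}$, it lies in $B_u\cup M_{uv}\cup B_v$.

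For each edge $uv$, choose a minimal $M'\subseteq M_{uv}$ such that $B_u$ and $B_v$ are connected in $B_u\cup M'\cup B_v$. Discard the rest of $M_{uv}$. The set $M'$ is nonempty.

Next choose a minimal nonempty $W_{uv}\subseteq M'$ such that every fact of $M'\setminus W_{uv}$ is connected to $B_u$ or $B_v$ in $B_u\cup(M'\setminus W_{uv})\cup B_v$. Such a set exists, since $M'$ itself qualifies. By the minimality of $M'$, each of these facts is connected to exactly one of $B_u$ and $B_v$, and we assign it to that vertex. Let $X_v$ consist of $B_v$ and the facts assigned to $v$.

Let $Y$ be the union of all sets $X_v$ and $W_{uv}$. These sets are disjoint and have bounded size. They satisfy three properties:

- (a) Each $X_v$ is connected.
- (b) Each link in $Y$ lies in one $X_v$, or lies in one $W_{uv}$, or contains some $W_{uv}$ and lies in $X_u\cup W_{uv}\cup X_v$.
- (c) For each edge $uv$, some link in $Y$ that contains $W_{uv}$ meets $X_u$, and some such link meets $X_v$.

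Property (a) holds by construction. For (b), a link that avoids all $W_{uv}$ lies in one $X_v$, again by construction. Suppose a link meets $W_{uv}$ and neither contains it nor lies in it. Removing the facts of this link from $W_{uv}$ leaves a smaller nonempty set that qualifies, a contradiction. Property (c) holds because $B_u$ and $B_v$ become connected only when $W_{uv}$ is added. By (c), $W_{uv}$ is a proper subset of a link, so it is allowed.

*Step 3: Zeros of the vertex polynomials.* Write $\mathcal Z_v=\mathcal Z_{X_v}$. This polynomial is multilinear, has constant term 1, and involves all its variables. A factorization would split the variables into two parts over which $\chi$ is multiplicative. By (P) and (a), that is impossible. So $\mathcal Z_v$ is irreducible.

Choose one of its variables $x_c$, write $\mathcal Z_v=\beta_v+x_c\gamma_v$, and parametrize zeros of $\mathcal Z_v$ by $x_c=-\beta_v/\gamma_v$. Suppose a multilinear polynomial $R=R_0+x_cR_1$ in the same variables vanishes on all these zeros. Then $\gamma_vR=R_1\mathcal Z_v$. So $\mathcal Z_v$ divides $R$, and $R$ is a scalar multiple of $\mathcal Z_v$. Consequently, the vectors $(x^a)_{a\subseteq X_v}$ at these zeros span the hyperplane orthogonal to $(\chi(a))_{a\subseteq X_v}$.

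For an edge $uv$, write $W=W_{uv}$ and

$$\Omega_{uv}(x)=\sum_{a\subseteq X_u}\sum_{b\subseteq X_v}\chi(a\cup W\cup b)\,x^ax^b.$$

We claim that $\Omega_{uv}$ does not vanish identically on the parametrized zeros of $\mathcal Z_u$ and $\mathcal Z_v$. Suppose it does. Its coefficient matrix then vanishes, as a bilinear form, on the product of the two hyperplanes. Hence

$$\chi(a\cup W\cup b)=\theta(a)\chi(b)+\chi(a)\theta'(b)$$

for some functions $\theta$ and $\theta'$. For allowed $a$ and $b$, let $\rho(a,b)=\chi(a\cup W\cup b)/(\chi(a)\chi(W)\chi(b))$. It follows that

$$\rho(a,b)+1=\rho(a,\emptyset)+\rho(\emptyset,b).\tag{9}$$

Each term is 0 or an integer power of 3. The sum of two such numbers determines the unordered pair. So for all allowed $a$ and $b$, one of the terms on the right equals 1. Therefore either $\rho(\cdot,\emptyset)\equiv1$ or $\rho(\emptyset,\cdot)\equiv1$. By symmetry assume the former.

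Then (9) gives $\chi(a\cup W\cup b)=\chi(a)\chi(W\cup b)$. This also holds when $a$ or $b$ is not allowed. By (b) and (P), it holds with any proper subset of $W$ in place of $W$. Now (P) says that no link in $X_u\cup W\cup X_v$ meets both $X_u$ and $W\cup X_v$. This contradicts (c) and proves the claim.

After the substitutions, the polynomials $\gamma_v$ and $\gamma_u\gamma_v\Omega_{uv}$ are all nonzero. Each remaining variable occurs in at most four of them, with degree at most two. We can therefore give these variables values from $\{0,\dots,8\}$, one at a time, keeping all the polynomials nonzero. This yields in polynomial time a rational point $\xi$ with $\mathcal Z_v(\xi)=0$ for all $v$ and $\Omega_{uv}(\xi)\ne0$ for all $uv$.

*Step 4: Counting matchings.* Let $\Lambda$ be a constant divisible by all sizes $|W_{uv}|$. Use the weights $\xi$ on the sets $X_v$. Give each fact of $W_{uv}$ the weight $\varepsilon^{\Lambda/|W_{uv}|}$, and divide the weight of one of them by $\Omega_{uv}(\xi)$. Then $\mathcal Z_Y$ is a polynomial in $\varepsilon$, which we can interpolate.

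Group its terms by their intersection with $\bigcup W_{uv}$. Call an edge *active* in a group if all of $W_{uv}$ is present. If a vertex $v$ has no active edge, then by (b) and (P) the group has the factor $\mathcal Z_v(\xi)=0$.

In the other groups, the active edges cover all $\nu$ vertices. So the degree in $\varepsilon$ is at least $\Lambda\nu/2$. Equality holds exactly when the active edges form a perfect matching and no other fact of $\bigcup W_{uv}$ is present. Such a group factors over the matched edges, and each of them contributes $\varepsilon^\Lambda$. The coefficient of $\varepsilon^{\Lambda\nu/2}$ is therefore the number of perfect matchings. □

### 4.5 Dichotomy for Statistics

Starting from $f$, apply the expansion and splitting steps alternately to all children. The rank falls in each round, and an additive statistic of rank 0 has no classes. So the process is finite. Call $f$ *safe* if the process never meets a class with an empty anchor.

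**Theorem 3.** $\mathrm{Dist}(f)$ is solvable in polynomial time if $f$ is safe, and is #P-hard otherwise. Safety is decidable. In particular, this classifies the problem of computing the distribution of $|Q(w)|$ for every UCQ $Q$.

**Proof.** The first statement follows from Lemmas 6, 8, and 9. For decidability we must compute the types, the spaces $V_\sigma$, and the classes. The remaining operations are linear algebra.

*Types.* Given a set $\tau$ of tests, take the union of their bodies, with all variables replaced by distinct fresh elements. This world maps into every world that satisfies the tests in $\tau$, by a map that preserves matches. Hence $\tau\in\mathcal T$ exactly when this world has type $\tau$.

*Spaces.* Let $\tau(w)\subseteq\sigma$. Replace each element $b\notin K$ by $m_b\ge1$ clones. Replace each fact by all facts obtained by choosing one clone for each of its distinct elements outside $K$. The type does not change. A counter $P$ now has $\sum_{(b_1,\dots,b_k)\in P(w)}m_{b_1}\cdots m_{b_k}$ answers.

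The count vector is thus a polynomial in the $m_b$. Its coefficient vectors lie in $V_\sigma$ by interpolation, and they sum to $n(w)$. One coefficient vector depends on a bounded number of answers. It is unchanged if we keep one match for each of them and delete the rest of $w$. So $V_\sigma$ is spanned by the coefficient vectors of worlds of computably bounded size whose type is contained in $\sigma$.

*Classes.* Minimal worlds that are not allowed have bounded size, so they can be enumerated up to renaming. Two distinct facts $e$ and $e'$ lie in a common allowed link exactly when, for some $w$ with $w+e+e'$ allowed,

$$\ell(w+e+e')-\ell(w+e)-\ell(w+e')+\ell(w)\ne0.$$

To decide this, use Lemma 5 to add the elements of $e$ and $e'$ to $K$. Adding $e$ or $e'$ to a world now changes only its type. For each of the new types $\tau$, the expression is thus a known polynomial map in $n(w)$. The count vectors of worlds of type $\tau$ lie in $V_\tau$ and include a grid $h_0+\sum_i\mathbb Nh_i$, as in Lemma 6. So the map vanishes on them exactly when it vanishes on $V_\tau$, which we can check.

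There are finitely many orbits of pairs of facts, so we can compute the transitive closure of this relation. Finally, by Lemma 7(2), an element $b\notin K$ of a fact belongs to the anchor exactly when replacing $b$ by a fresh element changes the class of the fact. □

## 5. CLASSIFYING QUERIES

We first complete the proof of the main theorem. We then make the classification explicit for two common kinds of queries.

### 5.1 All Unions of Conjunctive Queries

**Proof of Theorem 1.** Up to renamings that fix $K_Q$, there are finitely many tuples $a$. For the statistics $f_a$ of Lemma 5 we have $J(a,s)=\mathbb P(f_a(w)=s)$.

If all $f_a$ are safe, Theorem 3 solves $\mathrm{Joint}(Q)$ in polynomial time, and Section 2.3 gives an optimal answer for any $\alpha$. Otherwise $\mathrm{Joint}(Q)$ is #P-hard. By Theorem 2, so is $\mathrm{Opt}(Q,\alpha)$ for each rational $\alpha>0$. Theorem 3 also decides which case holds. □

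**Remark 1.** The hardness concerns exact optima. For $N\ge1$, one of the answers $\emptyset$ and $Q(X)$ has expected quality at least $1/(2N)$. Estimating the $J(a,s)$ by sampling worlds and applying (1) therefore finds, with high probability, an answer within a factor $1-\epsilon$ of optimal. The time is polynomial in the input size and $1/\epsilon$.

### 5.2 Queries without Self-Joins

Let $\mathrm{at}(x)$ be the set of atoms that contain variable $x$. A conjunctive query is *hierarchical* if any two of these sets are nested or disjoint. It is *q-hierarchical* if, in addition, $y$ is a head variable whenever $\mathrm{at}(x)\subsetneq\mathrm{at}(y)$ for some head variable $x$ [Berkholz et al. 2017].

We use one known result. The probability of a Boolean conjunctive query without self-joins is computable in polynomial time if the query is hierarchical, and is #P-hard otherwise [Dalvi and Suciu 2007].

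**Theorem 4.** Let $Q$ be a conjunctive query without self-joins, and let $\alpha>0$ be rational. Then $\mathrm{Opt}(Q,\alpha)$ is solvable in polynomial time if $Q$ is q-hierarchical, and is #P-hard otherwise.

**Proof.** For a q-hierarchical query we compute the joint distribution of $|G|$ and the event $a\in G$ recursively. The Boolean case is the cited result. If the query is disconnected, its components are independent and $G$ is the product of their answers. If it is connected and not Boolean, some head variable occurs in every atom. Substituting its values gives q-hierarchical queries on disjoint sets of facts, and $G$ is the disjoint union of their answers. We then use convolution.

For hardness, by Theorem 2 it suffices to show that the distribution of $|G|$ is hard. If $Q$ is not hierarchical, then $\mathbb P(G=\emptyset)$ is already hard. Otherwise there are a head variable $x$ and a non-head variable $y$ with $\mathrm{at}(x)\subsetneq\mathrm{at}(y)$.

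Take a graph without isolated vertices. For every edge $c$ and each endpoint $v$ of $c$, add the body of $Q$ with $x$ replaced by $c$, $y$ by $v$, and all other variables by one dummy element. Choose an atom that contains $y$ but not $x$. Give its facts probability $\frac12$, and make all other facts certain.

A world now selects a uniformly random set of vertices, and $|G|$ is the number of edges they cover. Its distribution gives the number of vertex covers, which is #P-hard to compute [Provan and Ball 1983]. □

### 5.3 Object Selection Queries

An *object selection query* is a UCQ of arity one. We call it *connected* if the body of each disjunct is connected through shared variables.

**Theorem 5.** Let $Q$ be a connected object selection query without constants, possibly with self-joins, and let $\alpha>0$ be rational. If the events $a\in G$ are mutually independent on every database, then $\mathrm{Opt}(Q,\alpha)$ is equivalent to computing the probabilities $\mathbb P(a\in G)$. Otherwise it is #P-hard.

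**Proof.** Under independence, the $J(a,s)$ and the probabilities $\mathbb P(a\in G)$ can be computed from each other. So the first claim follows from Theorem 2.

For the second, take $K=\emptyset$. All intersections formed in Lemma 5 are connected, so $|Q(w)|$ is an additive statistic. If some anchor is empty, Lemma 9 and Theorem 2 give hardness. We show that otherwise the objects are independent.

Choose an *owner* in the anchor of each class. Let $w_a$ consist of the facts of $w$ whose class is owned by $a$. Let $w'_a$ be its copy with $a$ replaced by a fresh element $a'$. No class meets both sets, so (P) gives $|Q(w_a\cup w'_a)|=2|Q(w_a)|$.

On the other hand, folding $a'$ onto $a$ shows that adding $w'_a$ can create only the answer $a'$, and only if $a\in Q(w_a)$. Hence $Q(w_a)\subseteq\{a\}$. By (P), $|Q(w)|=\sum_a|Q(w_a)|$, and monotonicity then gives $Q(w)=\bigcup_aQ(w_a)$. So the events $a\in G$ depend on disjoint sets of facts. □

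**Example 5.3.1.** In the running example, Theorem 4 shows that $Q_1$ and $Q_3$ are tractable and that $Q_2$ is #P-hard. Thus removing one output column makes $Q_3$ hard. Query $Q_4$ is q-hierarchical, but two mutually similar images can enter its result together, so it is #P-hard by Theorem 5. For $Q_5$, condition on the facts that produce a given tuple and apply the convolution of Example 4.3.1. This query is tractable even though its result tuples are dependent. □

## 6. RELATED WORK

The problem and the quality metric are taken from Nuray-Turan et al. [2012]. Their exact algorithm adapts the consensus answers of Li and Deshpande [2009]. For independent labels, expected F-measure maximization goes back to Lewis [1995], and Ye et al. [2012] give a quadratic algorithm. Dembczyński et al. [2011] show that the probabilities $J(a,s)$ suffice under arbitrary dependence, and Zhang [2026] proves lower bounds on the dimension of convex surrogates for $F_1$. Theorem 2 is a computational converse to the result of Dembczyński et al. that holds separately for each UCQ.

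The closest work on the complexity side is the dichotomy of Dalvi and Suciu [2012] for Boolean UCQs. Kenig and Suciu [2021] strengthened its hardness part to probabilities in $\{0,\frac12,1\}$, whereas our reductions use arbitrary rationals. Our alternation of Möbius inversion and independent decomposition follows the algorithm of Dalvi and Suciu, with anchors in the role of separator variables. Irreducible polynomials also appear in the hardness proofs of both papers. The proof of Theorem 3 does not use their theorems.

Interpolation in counting reductions goes back to Valiant [1979]. Inclusion–exclusion and cloning are used to study answer counts on deterministic databases in [Chen and Mengel 2016; Dell et al. 2019]. Lemma 7(2) is a version of the least-support argument for nominal sets [Gabbay and Pitts 2002].

The earlier classifications we know of for counts on uncertain data exclude self-joins. Ré and Suciu [2009] classify such queries with HAVING predicates, including COUNT and COUNT(DISTINCT). Grohe et al. [2023] treat bag semantics. Standke and Kimelfeld [2025] show that q-hierarchical queries form the tractability frontier for Shapley values of averages and quantiles. The counting arguments in Theorem 4 are close to those of Ré and Suciu and of Standke and Kimelfeld, and its new ingredient is Theorem 2. More recently, Sen et al. [2026] give provenance-based algorithms for HAVING queries.

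## 7. CONCLUSIONS AND FUTURE WORK

We have classified all unions of conjunctive queries on tuple-independent databases by the cost of returning the answer with the highest expected $F_\alpha$. The classification is decidable and does not depend on $\alpha$. Finding the best answer is as hard as computing all the joint probabilities that determine it. This can be #P-hard even when the probability of each tuple is easy.

Our results do not cover mutually exclusive attribute values, because Section 3 relies on adding facts to a world freely. They also do not cover the Jaccard measure, whose expectation has no decomposition like (1). Both are natural next steps, as is finding the best running time for each tractable query.
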